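# Optimal Boosting for Classes Closed Under Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prairie and Tan recently showed that a class closed under $O(\log\frac1\gamma)$-XOR can be boosted from advantage $\gamma$ to accuracy $1-\varepsilon$ with $O(\log\frac1\varepsilon)$ calls to the weak learner and $\tilde O(\log(\frac1\varepsilon)/\gamma^2)$ additional samples. We strengthen this theorem in three ways.

First, we reduce the additional samples to $\tilde O(\log\frac1\varepsilon\cdot\log^2\frac1\gamma)$, and to zero whenever the weak learner itself uses at least logarithmically many samples. Second, for every $k$ we determine the optimal number of calls under $k$-XOR. It is $\Theta(1+\log(\frac1\varepsilon)/\log\frac{1}{1-\gamma^{2/k}})$, and an efficient algorithm attains it. Third, we determine the optimal number of calls, up to universal constants, when XOR is replaced by an arbitrary Boolean function $g$. The answer is governed by the noisiest channel through which $g$ can still be predicted with advantage $\gamma$.

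## 1 Introduction

A boosting algorithm turns a weak learner, whose hypotheses have accuracy $\frac12+\gamma$, into a learner with accuracy $1-\varepsilon$ [Sch90]. AdaBoost does so with $O(\log(\frac1\varepsilon)/\gamma^2)$ calls to the weak learner [FS97], and no booster that handles all concept classes can use fewer [Fre95].

Prairie and Tan found that a little structure removes the factor $1/\gamma^2$. A class $\mathcal F=\{\mathcal F_n\}$ of $\pm1$-valued functions is *closed under $k$-XOR* if $f^{\oplus k}(x_1,\dots,x_k)=\prod_j f(x_j)$ lies in the slice $\mathcal F_{kn}$ whenever $f\in\mathcal F_n$.

**Theorem ([PT26]).** *For some $k=O(\log\frac1\gamma)$, if $\mathcal F$ is closed under $k$-XOR and has a $\gamma$-weak learner $\mathcal W$, then $\mathcal F_n$ can be efficiently learned to accuracy $1-\varepsilon$ with $O(\log\frac1\varepsilon)$ calls to $\mathcal W$ on slice $kn$ and $O(k^2\log(\frac1\varepsilon)/\gamma^2)$ additional samples.*

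The factor $1/\gamma^2$ has left the number of calls but remains in the number of samples. The theorem also leaves open whether its number of calls is optimal, and what is possible for other $k$. We settle these points.

> **Theorem 1** (see Theorem 9 for formal statement). *Let $\mathcal F$ be closed under $k$-XOR, and let $\mathcal W$ be a $\gamma$-weak learner using $s$ samples. An efficient booster learns $\mathcal F_n$ to accuracy $1-\varepsilon$ with*
> $$O\left(1+\frac{\log(1/\varepsilon)}{\log\big(1/(1-\gamma^{2/k})\big)}\right)$$
> *calls to $\mathcal W$ on slice $kn$, and this is optimal among black-box boosters.*
>
> *For $k=\lceil100\ln\frac1\gamma\rceil$, it makes $O(\log\frac1\varepsilon)$ calls and uses $\tilde O(\log\frac1\varepsilon\cdot\log^2\frac1\gamma)$ additional samples. It uses no additional samples if $s\ge C(\log\frac1\gamma+\log\log\frac1\varepsilon)$, for a universal constant $C$.*

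**Counting Samples.** We count as in [PT26]. Samples are counted after the booster's filter, and the $ks$ samples per call that encode the input of $\mathcal W$ are not additional. For $k=\lceil100\ln\frac1\gamma\rceil$ and constant $\varepsilon$, the total falls from $O(ks+k^2/\gamma^2)$ to $O(ks+k^2)$. This is an asymptotic saving whenever $s=o(k/\gamma^2)$. Theorem 9 also bounds the number of samples drawn before filtering.

**Calls Versus Input Length.** Closure under $k$-XOR implies closure under $k^2$-XOR, so the resource that $k$ measures is the length of the inputs given to $\mathcal W$. Theorem 1 gives the exact tradeoff. For $k\le\ln\frac1\gamma$ the number of calls is $\Theta(\gamma^{-2/k}\log\frac1\varepsilon)$, so merely doubling the input length already turns $1/\gamma^2$ into $1/\gamma$. For larger $k$ it is $\Theta(1+\log(\frac1\varepsilon)/\log(2k/\ln\frac1\gamma))$.

### 1.1 Boosting with Arbitrary Gadgets

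Many classes are not closed under XOR, including every monotone class with a nonconstant member. Call a nonconstant $g:\{\pm1\}^k\to\{\pm1\}$ a *gadget*. We say that $\mathcal F$ is *closed under $g$* if $(g\circ f)(x_1,\dots,x_k)=g(f(x_1),\dots,f(x_k))$ lies in $\mathcal F_{kn}$ whenever $f\in\mathcal F_n$.

We attach to $g$ a number $R_g(\gamma)$, its *channel cost*. Informally, this is the least information per input bit from which $g$ can be predicted with bias $\gamma$. Its definition, in Section 3, does not mention learning.

> **Theorem 2** (see Theorem 10 for formal statement). *For every gadget $g$, the optimal number of calls on slice $kn$ for boosting classes closed under $g$ is $\Theta(1+\log(\frac1\varepsilon)/R_g(\gamma))$. The constants do not depend on $g$.*

Evaluating $R_g$ gives the following bounds.

| Gadget on $k$ bits | Number of calls |
|---|---|
| any gadget | at least the number for XOR, up to a constant |
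| AND, OR | $\Theta\big((\frac1\gamma+\frac1{k\gamma^2})\log\frac1\varepsilon\big)$ |
| threshold degree $d$ | $O\big(\frac kd\,\gamma^{-2/d}\log\frac1\varepsilon\big)$ |

Thus $O(\log\frac1\varepsilon)$ calls suffice under *any* gadget on $\Theta(\log\frac1\gamma)$ bits with linear threshold degree. Some monotone DNFs of size $\mathrm{poly}(1/\gamma)$ qualify, so monotone classes can also escape Freund's bound. Closure under OR, in contrast, never brings the number of calls below order $1/\gamma$.

The booster of Theorem 2 uses $\mathrm{poly}(s,k,1/\gamma,1/\varepsilon)$ samples, so it does not subsume Theorem 1. Both theorems require a distribution-free weak learner, and neither improves the uniform-distribution result of [PT26].

### 1.2 Other Related Work

**XOR Lemmas.** Boneh and Lipton [BL93] used XOR closure for boosting under the uniform distribution. The exponent $1/k$ comes from Levin's proof of Yao's XOR lemma [Lev87, GNW11]. Combining that proof with AdaBoost gives a saving in calls for small $k$, but at the price of $\mathrm{poly}(1/\gamma)$ additional samples. Hardness amplification with other combining functions appears in [O'D04, HS11].

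**Simulators and Noisy Queries.** Our decoder for general gadgets uses the simulator construction of [TTV09], with a calibration test as in [HKRR18]. Such simulators were used in [MPV25, DT25] to relate computational and statistical distinguishability of product distributions. We adapt that idea to learning. Channel cost is similar in spirit to the noisy query complexity of [BB20].

**Restricted Weak Hypotheses.** Another line of work bounds calls [AGHM21] or samples [LR22, dCLZ26] in terms of the class from which $\mathcal W$ draws its hypotheses. We assume nothing about that class.

## 2 Technical Overview

**Why the earlier decoder needs samples.** The booster of [PT26] runs $\mathcal W$ on $\mathcal D^k$ and decodes the resulting hypothesis $h$ by the method of [IJKW10]. All the advantage of $h$ may lie on tuples whose first coordinate is in a set of mass $O(\gamma)$. A decoder then needs about $1/\gamma$ fresh samples just to find a point of that set.

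**Our approach.** We draw $k$ small blocks of samples and run $\mathcal W$ on the *product of their empirical distributions*. This distribution is known to us, labels included, so decoding over it costs no samples. A version of Levin's argument gives a list of candidates, each assigned to a block, and one of them is accurate on its block.

It remains to see why this candidate generalizes. A candidate for block $j$ is built from $h$ and the *other* blocks. Since we sample with replacement, a constant fraction of block $j$ is never shown to $\mathcal W$, even when the block has only $s$ entries. These entries form an independent test set for the candidate.

### 2.1 From One Call to Many

To get tight bounds both when one call reveals very little and when it reveals almost everything, we measure progress by exponential loss, as in [SS99].

**Theorem 3** (see Theorem 4 for formal statement). *Suppose that, under every distribution, one call yields a real-valued $\psi$ with $\mathbb E[e^{-f\psi}]\le e^{-R}$. Then $O(1+\log(\frac1\varepsilon)/R)$ calls yield accuracy $1-\varepsilon$.*

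### 2.2 Hypotheses as Channels

A weak learner may pass each value $f(x)$ through a noisy channel and predict $g\circ f$ from the outputs. It can do so with channels of cost $O(R_g)$. Costs add over calls, and error $\varepsilon$ requires total cost $\Omega(\log\frac1\varepsilon)$. This gives the lower bound, which extends Freund's noisy-copy argument.

For the upper bound we show that every hypothesis can be treated as if it arose in this way. We fit a model of the labels that $h$ cannot distinguish from the truth. The model defines a channel through which $h$ predicts $g$, so that channel has cost $\Omega(R_g)$. Its log-likelihood ratio, suitably scaled, is the function $\psi$ we need.

## 3 Preliminaries

**Conventions.** Throughout, $0<\gamma\le\frac1{10}$ and $0<\varepsilon\le\frac1{16}$. The target is $f\in\mathcal F_n$, with domain $\mathcal X$. We write $(a)_+=\max\{a,0\}$ and $\mathrm{clip}(a)=\max\{-1,\min\{1,a\}\}$, and we set
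$$R_\oplus:=\tfrac12\ln\frac1{1-\gamma^{2/k}}.$$
Running times count real arithmetic operations, draws from elementary distributions, calls to $\mathcal W$, and evaluations of its hypotheses as single steps. An algorithm is *efficient* if it and its output hypothesis run in time $\mathrm{poly}(n,s,k,1/\gamma,1/\varepsilon)$.

**Learning definitions.** A *$\gamma$-weak learner* receives $s$ labeled samples from an arbitrary distribution. With probability at least $\frac23$, it returns a $\pm1$-valued hypothesis with accuracy at least $\frac12+\gamma$, that is, correlation at least $2\gamma$ with the target. Boosters must also succeed with probability $\frac23$. A *black-box booster* accesses $f$ and $\mathcal F$ only through labeled samples and calls to $\mathcal W$, and its final hypothesis makes no further calls.

**Definition (score learner).** A *score* is a bounded function $\psi:\mathcal X\to\mathbb R$, and its *loss* under $\mathcal D$ is $\mathbb E_{\mathcal D}[e^{-f\psi}]$. A *$(Z,\delta)$-score learner* receives labeled samples from an arbitrary $\mathcal D$ and returns a score or $\bot$. It returns $\bot$ with probability at most $\frac12$, and returns a score of loss greater than $Z$ with probability at most $\delta$.

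**Channels.** A *channel* $K$ is a pair $(K_+,K_-)$ of distributions on a finite set. Its *cost* is the Bhattacharyya distance
$$\mathrm{cost}(K):=-\ln\sum_o\sqrt{K_+(o)K_-(o)}.$$
When a bit is sent independently through several channels, their costs add.

A booster may put the same point in several coordinates. To account for this, an *input* to $g$ is a pair $(\pi,z)$, where $\pi:[k]\to[k]$ is any map and $z\in\{\pm1\}^k$. Its value is $g(z_\pi)$, where $z_\pi:=(z_{\pi(1)},\dots,z_{\pi(k)})$.

A *scheme* consists of a channel $K$ and a rule $A(\pi,o_1,\dots,o_k)\in[-1,1]$. Its cost is that of $K$. Its *bias* on $(\pi,z)$ is $g(z_\pi)\,\mathbb E[A(\pi,o)]$, where the $o_j\sim K_{z_j}$ are independent.

**Definition (channel cost).** $R_g(\gamma)$ is the infimum of those $R$ for which some finite mixture of schemes, each of cost at most $R$, has average bias at least $\gamma$ on every input.

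For a distribution $\mu$ on inputs, the *$\mu$-bias* of a scheme is its average bias under $\mu$. We call $\mu$ *$R$-hard* if every scheme of cost at most $R$ has $\mu$-bias at most $\gamma$.

The *threshold degree* of $g$ is the least degree of a real polynomial $P$ with $g(z)P(z)>0$ for all $z\in\{\pm1\}^k$.

## 4 Proof of Theorem 3

The booster below combines logistic filtering [BS07] with a moving offset, as in smooth and soft-margin boosting [WGR07, BHK09]. We give a full proof because we need the entire range $0<Z<1$.

**Theorem 4** (formal statement of Theorem 3). *Let $T:=8\lceil(1+\ln\frac1\varepsilon)/\ln\frac1Z\rceil$, and let $\mathcal A$ be a $(Z,\frac1{20T})$-score learner using $M$ samples. Then $T$ runs of $\mathcal A$ suffice to learn $f$ to accuracy $1-\varepsilon$ with probability at least $\frac23$. For each run the booster draws $N:=\lceil8(M+\ln(20T))/\varepsilon\rceil$ samples, of which exactly $M$ pass its filter.*

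*Proof.* Start with $F\equiv0$ and $\theta=\ln\frac1\varepsilon$. Repeat the following $T$ times, and then output $\mathrm{sign}(F)$.

> 1. Draw $N$ samples. Give each sample $x$ the key $-f(x)F(x)+\lambda$, where $\lambda$ is independent noise with $\Pr[\lambda>a]=1/(1+e^a)$.
> 2. Let $\kappa$ be the $(M+1)$-st largest key, and set $\theta\leftarrow\min\{\theta,\kappa\}$.
> 3. Run $\mathcal A$ on the first $M$ samples whose keys exceed $\theta$. If it returns a score $\psi$, set $F\leftarrow F+\psi$ and $\theta\leftarrow\theta+\ln Z$.

The key of $x$ exceeds $\theta$ with probability $w_\theta(x):=1/(1+e^{f(x)F(x)+\theta})$. Given the past and the value of $\theta$ after Step 2, the samples passed to $\mathcal A$ are i.i.d. from the distribution proportional to $w_\theta\mathcal D$. To see this when Step 2 leaves $\theta$ unchanged, condition on which keys exceed $\theta$. Otherwise, condition on $\kappa$ and on which keys exceed $\kappa$.

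We exclude three bad events.

* *Some returned score has loss greater than $Z$ under its filtered distribution.* This has probability at most $\frac1{20}$.
* *In some round, $\mathbb E_{\mathcal D}[w_\kappa]>\varepsilon$.* Then at most $M\le\varepsilon N/2$ keys exceed the value $\theta^*$ defined by $\mathbb E_{\mathcal D}[w_{\theta^*}]=\varepsilon$. By a Chernoff bound, this has probability at most $Te^{-\varepsilon N/8}\le\frac1{20}$.
* *Fewer than $T/8$ rounds return a score.* By Azuma–Hoeffding, this has probability at most $e^{-9T/32}<0.11$.

Now consider the potential
$$G:=\varepsilon\theta+\mathbb E_{\mathcal D}\big[\ln(1+e^{-fF-\theta})\big].$$
Initially $G\le\varepsilon(1+\ln\frac1\varepsilon)$. We have $\partial G/\partial\theta=\varepsilon-\mathbb E_{\mathcal D}[w_\theta]$, which is nonnegative for $\theta\ge\kappa$. Hence Step 2 does not increase $G$. An update in Step 3 changes the second term of $G$ by
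$$\mathbb E_{\mathcal D}\Big[\ln\big(1+w_\theta(e^{-f\psi}/Z-1)\big)\Big]\le\mathbb E_{\mathcal D}\big[w_\theta(e^{-f\psi}/Z-1)\big]\le0,$$
and it lowers the first term by $\varepsilon\ln\frac1Z$. After at least $T/8$ updates, $G\le0$.

If $\Pr_{\mathcal D}[fF\le0]\ge\varepsilon$ held at the end, we would have $G\ge\varepsilon\theta+\varepsilon\ln(1+e^{-\theta})>0$. So the error is less than $\varepsilon$. ∎

## 5 Proofs of Theorems 1 and 2

We use two decoders, a lower bound, and estimates of the channel cost. We state them here and prove them in Sections 6–9. In the first two lemmas, $\mathcal W$ is a $\gamma$-weak learner using $s$ samples on slice $kn$, and $\delta\le\frac1{10}$.

**Lemma 5.** *Suppose $\mathcal F$ is closed under $k$-XOR. Let $\rho:=\gamma^{1/k}$, $\Lambda:=\ln(2\lceil4k/\gamma\rceil/\delta)$, and*
$$m:=\begin{cases}\lceil\max\{8s/\rho,\ 40\Lambda/\rho^2\}\rceil&\text{if }\rho<0.99,\\ \lceil\max\{s,\ 4\Lambda/(1-\rho)\}\rceil&\text{if }\rho\ge0.99.\end{cases}$$
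*There is an $(e^{-R_\oplus/16},\delta)$-score learner that uses $km$ samples, one call to $\mathcal W$, and time $\mathrm{poly}(n,m,k,1/\gamma)$.*

**Lemma 6.** *Suppose $\mathcal F$ is closed under $g$, and we can sample from an $R$-hard distribution with $R>0$. There is an $(e^{-R/2},\delta)$-score learner that uses at most one call to $\mathcal W$, and $\mathrm{poly}(n,s,k,1/\gamma,1/R,e^R,\log\frac1\delta)$ time and samples.*

**Lemma 7.** *Let $g$ be a gadget on $k\ge2$ bits, and let $n\ge C\log\frac1{\gamma\varepsilon}$ and $s\ge C\log(\frac1\gamma)/\gamma^2$ for a large universal $C$. Consider a black-box booster over $\{\pm1\}^n$ that draws at most $2^{n/2}$ samples and makes at most $T$ calls, all on slices at most $kn$. If it reaches accuracy $1-\varepsilon$ for every class closed under $g$ and every $s$-sample $\gamma$-weak learner, then*
$$T>\frac{\ln(1/(8\varepsilon))}{76\,R_g(\gamma)}.$$
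*This holds even if the booster has unlimited time and sees the full truth table of every weak hypothesis.*

**Lemma 8.** *Let $g$ be a gadget on $k$ bits.*

* *(a) $\gamma^2/2\le R_g(\gamma)\le R_\oplus$, and $R_g(\gamma)=R_\oplus$ when $g$ is XOR.*
* *(b) If $g$ has threshold degree $d$, then $R_g(\gamma)\ge\frac d{2ek}\gamma^{2/d}$.*
* *(c) If $g$ is AND or OR, then $R_g(\gamma)=\Theta(\min\{\gamma,k\gamma^2\})$.*

**Theorem 9** (formal statement of Theorem 1). *Let $\mathcal F$ be closed under $k$-XOR, and let $\mathcal W$ be a $\gamma$-weak learner using $s$ samples on slice $kn$. An efficient booster learns $\mathcal F_n$ to accuracy $1-\varepsilon$ with $O(1+\log(\frac1\varepsilon)/R_\oplus)$ calls on that slice. In the setting of Lemma 7 this is optimal up to a constant factor.*

*If $100\ln\frac1\gamma\le k\le O(\log\frac1\gamma)$, the booster makes $O(\log\frac1\varepsilon)$ calls and uses $km$ filtered samples per call, where*
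$$m=\max\big\{s,\ O(\log\tfrac1\gamma+\log\log\tfrac1\varepsilon)\big\}.$$
*Before filtering, it draws $O(km\log(\frac1\varepsilon)/\varepsilon)$ samples in total.*

*Proof.* Apply Theorem 4 to Lemma 5 with $\delta=\frac1{20T}$. The result is efficient because $\rho\ge\gamma$, $1-\rho\ge(1-\gamma)/k$, and $R_\oplus\ge\gamma^2/2$. Optimality follows from Lemmas 7 and 8(a), since $T$ is an integer and $\ln\frac1{8\varepsilon}\ge\frac14\ln\frac1\varepsilon$.

In the stated range of $k$, we have $\rho\ge e^{-0.01}>0.99$ and $1-\rho=\Omega(1)$. Hence $T=O(\log\frac1\varepsilon)$ and $\Lambda=O(\log\frac1\gamma+\log\log\frac1\varepsilon)$, which gives the sample bounds. The number of additional samples is $Tk(m-s)$. It vanishes once $s\ge4\Lambda/(1-\rho)$. ∎

**Theorem 10** (formal statement of Theorem 2). *For every gadget $g$, there is a booster for classes closed under $g$ that makes $O(1+\log(\frac1\varepsilon)/R_g(\gamma))$ calls on slice $kn$. It is efficient given a sampler for a fixed distribution that depends only on $g$ and $\gamma$. In the setting of Lemma 7, its number of calls is optimal up to a universal constant.*

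*Proof.* Put $R:=R_g(\gamma)/2$. List the biases of a scheme as a vector indexed by inputs, and let $V$ be the convex hull of these vectors over all schemes of cost at most $R$. By definition of $R_g$, the set $V$ is disjoint from the convex set $O$ of vectors whose entries are all at least $\gamma$.

So there is a vector $\mu\ne0$ with $\langle\mu,v\rangle\le\langle\mu,v'\rangle$ for all $v\in V$ and $v'\in O$. Since $O$ is unbounded above in each coordinate, $\mu\ge0$. Normalizing $\mu$ and taking $v'=(\gamma,\dots,\gamma)$ shows that $\mu$ is an $R$-hard distribution.

Now apply Theorem 4 to Lemma 6. Lemma 8(a) gives $1/R\le4/\gamma^2$ and $e^R\le\sqrt{2k}$, so the booster is efficient. Optimality follows from Lemma 7 as before. ∎

## 6 Decoding the XOR Code Without Fresh Samples

We begin with a form of Levin's argument in which all scaling factors are fixed in advance. Let $\mathcal D_1,\dots,\mathcal D_k$ be distributions on $\mathcal X$, and let $h:\mathcal X^k\to\{\pm1\}$. For $0\le j\le k$, define
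$$h_j(x_1,\dots,x_j):=\mathop{\mathbb E}_{x_i\sim\mathcal D_i,\ i>j}\Big[h(x_1,\dots,x_k)\prod_{i>j}f(x_i)\Big].\tag{1}$$
For $j\in[k]$ and $u\in\mathcal X^{j-1}$, let
$$\phi_{j,u}(x):=\mathrm{clip}\big(h_j(u,x)/\rho^{k-j}\big),\qquad c_{j,u}:=\mathbb E_{\mathcal D_j}[f\phi_{j,u}].$$
Call $(j,u)$ *good* if $|c_{j,u}|>\rho$.

**Claim 11.** *Suppose $h$ has correlation at least $2\gamma$ with $f^{\oplus k}$ under $\mathcal D_1\times\dots\times\mathcal D_k$. If $j$ is uniform in $[k]$ and $u\sim\mathcal D_1\times\dots\times\mathcal D_{j-1}$, then $(j,u)$ is good with probability at least $\gamma/k$.*

*Proof.* Let $e_j:=\mathbb E[(|h_j|-\rho^{k-j})_+]$. Then $e_0\ge\gamma$ and $e_k=0$. We have $h_{j-1}(u)=\mathbb E_{x\sim\mathcal D_j}[f(x)h_j(u,x)]$, and
$$|h_j(u,x)-\rho^{k-j}\phi_{j,u}(x)|=(|h_j(u,x)|-\rho^{k-j})_+.$$
Therefore
$$|h_{j-1}(u)|-\rho^{k-j+1}\le\rho^{k-j}(|c_{j,u}|-\rho)+\mathbb E_x\big[(|h_j(u,x)|-\rho^{k-j})_+\big].$$
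The first term on the right is at most $\mathbf 1[(j,u)\text{ is good}]$. Taking positive parts and averaging over $u$ gives $e_{j-1}\le\Pr_u[(j,u)\text{ is good}]+e_j$. Summing over $j$ proves the claim. ∎

### 6.1 Proof of Lemma 5

Put $\eta:=1-\rho$, $\xi:=\min\{\rho/8,\eta\}$, $L:=\lceil4k/\gamma\rceil$, and $Q:=\lceil(50/(\gamma\xi))^2\rceil$. Define a target correlation $r$ and an acceptance threshold $r'$ by
$$(r,r'):=\begin{cases}(\rho/2,\ 3\rho/4)&\text{if }\rho<0.99,\\(1-20\eta,\ 1-10\eta)&\text{if }\rho\ge0.99.\end{cases}$$
Split the samples into $k$ blocks of size $m$, and let $\mathcal D_j$ be the empirical distribution of block $j$. We always sample from $\mathcal D_j$ by choosing a uniform position in $[m]$.

> 1. Run $\mathcal W$ on $s$ independent tuples from $\mathcal D_1\times\dots\times\mathcal D_k$, labeled by $f^{\oplus k}$, to obtain $h$. Let $H_j$ be the set of positions of block $j$ that were not used. If some $|H_j|<m/5$, return $\bot$.
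> 2. Draw $L$ independent pairs $(j,u)$ as in Claim 11. For each, draw $Q$ suffixes from $\mathcal D_{j+1}\times\dots\times\mathcal D_k$. Define $\hat\phi_{j,u}$ as $\phi_{j,u}$, but with the expectation in (1) replaced by the average over these suffixes. Both $\hat\phi_{j,u}$ and $-\hat\phi_{j,u}$ are *candidates for block $j$*.
> 3. A candidate $\phi$ for block $j$ *passes* if the average of $f\phi$ over $H_j$ is at least $r'$. Return $\operatorname{artanh}(r)\cdot\phi$ for some passing $\phi$, or $\bot$ if none passes.

Since $L$ and $Q$ are $\mathrm{poly}(k/\gamma)$, the running time is as claimed.

**The output is rarely $\bot$.** Fix the blocks. The input to $\mathcal W$ is then an i.i.d. sample from a fixed distribution, so $h$ satisfies the hypothesis of Claim 11 with probability at least $\frac23$. In that case Step 2 finds a good pair except with probability $e^{-4}<0.02$.

Take the first good pair $(j,u)$. For each $x$, the average over suffixes has standard deviation at most $1/\sqrt Q$. Clipping is $1$-Lipschitz and $\rho^{k-j}\ge\gamma$, so $\mathbb E_{\mathcal D_j}|\hat\phi_{j,u}-\phi_{j,u}|$ has expectation at most $1/(\gamma\sqrt Q)\le\xi/50$. By Markov's inequality, except with probability $0.02$, some candidate $\phi$ for block $j$ satisfies
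$$\mathbb E_{\mathcal D_j}[f\phi]\ge\rho-\xi.$$

Suppose $\rho<0.99$. At most $s\le\rho m/8$ positions of each block are used, so every $|H_i|\ge7m/8$. The sum of $f\phi$ over $H_j$ is at least $\frac78\rho m-\frac18\rho m\ge r'|H_j|$, and $\phi$ passes.

Suppose $\rho\ge0.99$. Since $s\le m$, we have $\mathbb E|H_i|\ge m(1-1/m)^m\ge m/4$. By McDiarmid's inequality, all $|H_i|\ge m/5$ except with probability $ke^{-m/200}\le ke^{-2\Lambda}<0.02$. The function $1-f\phi$ is nonnegative and has average at most $2\eta$ on block $j$. Its average on $H_j$ is therefore at most $10\eta$, and $\phi$ passes.

In both cases, $\Pr[\bot]\le\frac13+0.06<\frac12$.

**Passing candidates generalize.** Fix the coins of $\mathcal W$ and all choices of indices and positions. These are independent of the samples. Consider one candidate $\phi$ for block $j$, and condition on all samples except those at positions $H_j$ of block $j$. This determines $h$. It also determines $\phi$, which depends only on $h$ and the other blocks. The samples at $H_j$ are still i.i.d. from $\mathcal D$.

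Suppose $\mathbb E_{\mathcal D}[f\phi]<r$. If $\rho<0.99$, Hoeffding's inequality shows that $\phi$ passes with probability at most $e^{-|H_j|\rho^2/32}\le e^{-\Lambda}$. If $\rho\ge0.99$, the variable $(1-f\phi)/2\in[0,1]$ has mean greater than $10\eta$, while passing requires an empirical mean of at most $5\eta$. Step 3 is reached only if $|H_j|\ge m/5$, so a Chernoff bound gives probability at most $e^{-10\eta|H_j|/8}\le e^{-\eta m/4}\le e^{-\Lambda}$.

A union bound over the $2L$ candidates shows that, except with probability $\delta$, every passing candidate has $\mathbb E_{\mathcal D}[f\phi]\ge r$.

**The loss.** For such a candidate and $\alpha:=\operatorname{artanh}r$, convexity gives
$$\mathbb E_{\mathcal D}[e^{-\alpha f\phi}]\le\cosh\alpha-r\sinh\alpha=\sqrt{1-r^2}.$$
If $\rho<0.99$, then $\ln\frac1{1-\rho^2}\le4\rho^2=16r^2\le16\ln\frac1{1-r^2}$. If $\rho\ge0.99$, then $1-r^2\le40\eta\le\eta^{1/6}\le(1-\rho^2)^{1/6}$. In both cases the loss is at most $e^{-R_\oplus/16}$. ∎

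## 7 A Decoder for Arbitrary Gadgets

We now prove Lemma 6. Let $\mu$ be $R$-hard, and set
$$Z:=e^{-R/2},\qquad\Delta:=Z-e^{-R}\ge\tfrac R2e^{-R},\qquad\beta:=\Delta^2/16,\qquad\tau:=\beta\gamma/(2k).$$
Unmarked expectations in this section are over $\mathcal D$.

A *model* is a function $p:\mathcal X\to[-1,1]$ with finite range. For $b\in\{\pm1\}$, define
$$\mathcal D_b:=\frac{1+bf}{1+b\,\mathbb Ef}\,\mathcal D,\qquad\tilde{\mathcal D}_b:=\frac{1+bp}{1+b\,\mathbb Ep}\,\mathcal D,\qquad\psi_p:=\frac12\ln\frac{1+\tau+p}{1+\tau-p}.$$
Thus $\mathcal D_b$ is $\mathcal D$ conditioned on the label $b$, and $\tilde{\mathcal D}_b$ is the model's version of it. Let $K^p$ be the channel that, on input $b$, outputs $p(x)$ for $x\sim\tilde{\mathcal D}_b$.

A *test* is a function $t:\mathcal X\to[-1,1]$, and its *violation* is $|\mathbb E[(f-p)t]|$. To *check* $t$, we estimate $\mathbb E[(f-p)t]$ to within $\tau/4$ from fresh samples, and *flag* $t$ if the estimate exceeds $3\tau/4$ in absolute value. When the estimate is accurate, a flagged test has violation at least $\tau/2$ and a correctly estimated sign, and an unflagged test has violation at most $\tau$.

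A *hybrid test* is drawn as follows. Sample $(\pi,z)\sim\mu$ and a uniform $j\in[k]$. Sample $x_i\sim\tilde{\mathcal D}_{z_i}$ for $i<j$ and $x_i\sim\mathcal D_{z_i}$ for $i>j$. The test is $x_j\mapsto g(z_\pi)h(x_\pi)$, where $h$ is the hypothesis from Step 2 below.

> 1. Estimate $\Pr[f=b]$ to within $\beta$ for each $b$. If the estimate for some $b$ is below $2\beta$, return the constant score $-b\ln(2/\Delta)$.
> 2. Run $\mathcal W$ on $s$ independent samples $(x_\pi,g(z_\pi))$, where $(\pi,z)\sim\mu$ and $x_i\sim\mathcal D_{z_i}$ independently. Call the result $h$, and set $p\equiv0$.
> 3. Check the tests $1$ and $\sqrt\tau\sinh\psi_p$. If neither is flagged, check $O(\frac1\tau\log\frac1{\tau\delta})$ independent hybrid tests. If some test $t$ is flagged, set $p\leftarrow\mathrm{clip}(p\pm\frac\tau2t)$ using the estimated sign, and repeat this step.
> 4. Estimate the loss of $\psi_p$ to within $\Delta/4$. Return $\psi_p$ if the estimate is at most $Z-\Delta/4$, and $\bot$ otherwise.

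The samples in Step 2 are correctly labeled by $g\circ f$. The second function checked in Step 3 is a valid test, because $\sinh\psi_p=p/\sqrt{(1+\tau)^2-p^2}$ has magnitude at most $1/\sqrt{2\tau}$.

The analysis rests on two claims. Both assume that each label has probability at least $\beta$ and that $|\mathbb Ef-\mathbb Ep|\le\tau$.

**Claim 12.** *Suppose $h$ has correlation at least $2\gamma$ with $g\circ f$ on the distribution of Step 2, and $\mathrm{cost}(K^p)\le R$. Then a hybrid test has violation greater than $\tau$ with probability at least $\tau$.*

**Claim 13.** *If $\sqrt\tau\sinh\psi_p$ has violation at most $\tau$, then $\psi_p$ has loss at most $e^{-\mathrm{cost}(K^p)}+3\sqrt\tau$.*

*Proof of Lemma 6.* Suppose first that all estimates are accurate. Each update lowers $\mathbb E[(f-p)^2]$ by at least $\tau^2/2-\tau^2/4$, so there are at most $4/\tau^2$ updates. The model keeps a finite range and can be evaluated by replaying its updates. Whenever we need $\mathcal D_b$ or $\tilde{\mathcal D}_b$, rejection sampling accepts with probability at least $\beta/2$. All estimated quantities are means of variables bounded by $\sqrt{3/\tau}$.

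By Hoeffding's inequality and a union bound, we can therefore arrange that the following all hold except with probability $\delta$:

* every estimate is accurate;
* every batch of hybrid tests to which Claim 12 applies contains a test with violation greater than $\tau$;
* the run ends within a fixed polynomial budget of time and samples.

If the budget is exceeded, we return $\bot$. Assume from now on that these three events hold.

A score returned in Step 1 has loss at most $3\beta\cdot\frac2\Delta+\frac\Delta2\le\Delta\le Z$. A score returned in Step 4 has loss at most $Z$ as well. Finally, suppose that $\mathcal W$ succeeds. When Step 3 ends, no test is flagged, so Claim 12 forces $\mathrm{cost}(K^p)>R$. By Claim 13 the loss is at most $e^{-R}+3\sqrt\tau\le Z-\Delta/2$, and Step 4 returns $\psi_p$. Thus $\Pr[\bot]\le\frac13+\delta<\frac12$. ∎

*Proof of Claim 12.* Let $U_j$ be the mean of $g(z_\pi)h(x_\pi)$ when $(\pi,z)\sim\mu$, $x_i\sim\tilde{\mathcal D}_{z_i}$ for $i\le j$, and $x_i\sim\mathcal D_{z_i}$ for $i>j$. By assumption, $U_0\ge2\gamma$.

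Under $\tilde{\mathcal D}_b$, the law of $x$ given $p(x)$ is the same as under $\mathcal D$. Let $A(\pi,o)$ be the mean of $h(x_\pi)$ when each $x_i$ is drawn independently from $\mathcal D$ conditioned on $p(x_i)=o_i$. Then $U_k$ is the $\mu$-bias of the scheme $(K^p,A)$. Since $\mu$ is $R$-hard, $U_k\le\gamma$.

For any test $t$ and any $b$,
$$(1+b\,\mathbb Ef)\big(\mathbb E_{\mathcal D_b}t-\mathbb E_{\tilde{\mathcal D}_b}t\big)=b\,\mathbb E[(f-p)t]+b\,(\mathbb Ep-\mathbb Ef)\,\mathbb E_{\tilde{\mathcal D}_b}t,$$
and $1+b\,\mathbb Ef\ge2\beta$. Apply this to a hybrid test with $b=z_j$, and average. Writing $\bar v$ for the expected violation, we get
$$\frac\gamma k\le\frac{U_0-U_k}k\le\frac{\bar v+\tau}{2\beta}.$$
Hence $\bar v\ge3\tau$. Violations are at most $2$, so the violation exceeds $\tau$ with probability at least $\tau$. ∎

*Proof of Claim 13.* By the definition of $K^p$,
$$e^{-\mathrm{cost}(K^p)}=\frac{\mathbb E\sqrt{1-p^2}}{\sqrt{1-(\mathbb Ep)^2}}\ge\mathbb E\sqrt{1-p^2}.$$
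Write $e^{-f\psi_p}=(\cosh\psi_p-p\sinh\psi_p)-(f-p)\sinh\psi_p$. The mean of the last term is at most $\sqrt\tau$ in absolute value. For the first term,
$$\cosh\psi_p-p\sinh\psi_p=\frac{1+\tau-p^2}{\sqrt{(1+\tau)^2-p^2}}\le\sqrt{(1+\tau)^2-p^2}\le\sqrt{1-p^2}+\sqrt{3\tau}.$$
Taking expectations proves the claim. ∎

## 8 A Matching Lower Bound

To prove Lemma 7, we first show that the channel cost is stable under constant changes of the bias.

**Claim 14.** $R_g(3\gamma)\le27R_g(\gamma)$.

*Proof.* Draw three schemes independently from a mixture. Use the product of their channels and the rule $(A_1+A_2+A_3-A_1A_2A_3)/2$. This rule is the multilinear extension of majority, so it lies in $[-1,1]$. The bound on the cost triples. On each input, the average bias $a$ becomes $(3a-a^3)/2$. This map is increasing on $[0,1]$ and is at least $1.45a$ for $a\le0.3$. Since $1.45^3>3$, three applications suffice. ∎

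*Proof of Lemma 7.* Let $R:=R_g(\gamma)$, which is at least $\gamma^2/2$ by Lemma 8(a). By Claim 14, there is a mixture of schemes of cost at most $28R$ with bias at least $3\gamma$ on every input.

Let $\mathcal X=\{\pm1\}^n$, let $\mathcal D$ be uniform, and choose $f:\mathcal X\to\{\pm1\}$ uniformly at random. The class consists of $f$, $g\circ f$, $g\circ(g\circ f)$, and so on. It is closed under $g$, and its only nonempty slices up to $kn$ are $n$ and $kn$.

**The weak learner.** A *candidate* is a pair $(h',h)$ of random hypotheses for slices $n$ and $kn$.

The hypothesis $h'$ is a copy of $f$ with independent sign flips such that $\mathbb E[h'(x)]=3\gamma f(x)$. This channel has cost $\frac12\ln\frac1{1-9\gamma^2}\le5\gamma^2\le10R$.

To define $h$, draw a scheme $(K,A)$ from the mixture and a table of independent outputs $o(x)\sim K_{f(x)}$. For $y\in\mathcal X^k$, let $\pi(j):=\min\{i:y_i=y_j\}$. Put $o_j:=o(y_j)$ when $j$ is in the image of $\pi$, and draw a fresh $o_j\sim K_+$ otherwise. Let $h(y)$ be a random sign with mean $A(\pi,o)$. The points $y_j$ with $j$ in the image of $\pi$ are distinct, so the $o_j$ are independent given the scheme. Hence $\mathbb E[h(y)\cdot(g\circ f)(y)]\ge3\gamma$ for every $f$ and $y$.

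On slices $n$ and $kn$, the learner $\mathcal W$ has $f$ built in. It generates $J:=\lceil6/\gamma\rceil$ fresh candidates and returns, among their hypotheses for that slice, one that best fits its sample. On larger slices it returns the unique concept.

Under any distribution, each candidate has correlation at least $2.5\gamma$ with probability at least $\gamma/2$. So some candidate does, except with probability $e^{-3}$. By our choice of $s$, all $J$ empirical correlations are within $\gamma/4$ of the truth with probability at least $0.95$. Thus $\mathcal W$ is a $\gamma$-weak learner for every $f$.

**The booster's error.** Suppose $T\le\ln(\frac1{8\varepsilon})/(76R)$, and generate all $TJ$ candidates in advance. The *record* of a run consists of the labels of the booster's samples and the index of the candidate chosen in each call. There are at most $2^{2^{n/2}}J^T$ records.

Fix a record, and simulate the booster using the labels and indices it lists, whether or not they are correct. If the simulation does not produce a hypothesis within $T$ calls, use a constant one. Condition on the sample points, the booster's coins, the schemes, and the coins used for the fresh outputs and random signs in the definition of $h$. All of these are independent of $f$.

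The output is now a function of the tables $h'$ and $o$ of $T$ specified candidates. Together, these tables show each $f(x)$, independently for different $x$, through a single channel $K^*$ of cost at most $38RT$. By Cauchy–Schwarz, the best guess for $f(x)$ errs with probability
$$\frac12\sum_o\min\{K^*_+(o),K^*_-(o)\}\ge\frac14e^{-2\,\mathrm{cost}(K^*)}\ge2\varepsilon.$$
Given the tables, the values $f(x)$ are independent. So the number of errors of any output stochastically dominates that of the best guess, and hence dominates $\mathrm{Bin}(2^n,2\varepsilon)$. The simulated run therefore has accuracy at least $1-\varepsilon$ with probability at most $e^{-\varepsilon2^n/4}$.

The real run agrees with the simulation for its own record. It thus succeeds with probability at most $2^{2^{n/2}}J^Te^{-\varepsilon2^n/4}$. Since $T\le\ln(\frac1\varepsilon)/\gamma^2$ and $n\ge C\log\frac1{\gamma\varepsilon}$, this is less than $\frac23$. Hence the booster fails for some $f$. ∎

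## 9 Computing the Channel Cost

It remains to prove Lemma 8.

### 9.1 Hard Distributions

A mixture with bias at least $\gamma$ on every input contains a scheme of $\mu$-bias at least $\gamma$, for any $\mu$. So it suffices to exhibit a $\mu$ under which bias $\gamma$ forces a large cost. In each case we take $\pi$ to be the identity.

Given a channel, write $K_\pm=(1\pm q)\bar K$, where $\bar K=(K_++K_-)/2$. Then $\mathbb E_{\bar K}[q]=0$. With $v:=\mathbb E_{\bar K}[q^2]$, Jensen's inequality gives
$$\mathrm{cost}(K)=-\ln\mathbb E_{\bar K}\sqrt{1-q^2}\ \ge\ \tfrac12\ln\tfrac1{1-v}\ \ge\ v/2.\tag{2}$$
Let $a_S:=\mathbb E_\mu[g(z)\prod_{j\in S}z_j]$. Given $z$, the outputs have density $\prod_j(1+z_jq(o_j))$ with respect to $\bar K^k$. Expanding this product and using Cauchy–Schwarz and orthogonality,
$$\mu\text{-bias}=\mathop{\mathbb E}_{\bar K^k}\Big[A\cdot\sum_Sa_S\prod_{j\in S}q(o_j)\Big]\le\Big(\sum_Sa_S^2v^{|S|}\Big)^{1/2}.\tag{3}$$

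**Any gadget.** Let $\mu$ be uniform on two adjacent strings where $g$ differs. The bias is at most the total variation distance between $K_+$ and $K_-$, which is $\mathbb E_{\bar K}|q|\le\sqrt v$. By (2), $R_g(\gamma)\ge\gamma^2/2$.

**XOR.** For uniform $\mu$, (3) bounds the bias by $v^{k/2}$. By (2), $R_g(\gamma)\ge R_\oplus$.

**Threshold degree $d$.** By linear programming duality (Gordan's theorem), some $\mu$ has $a_S=0$ for all $|S|<d$. Suppose $0<v\le d/k$, and put $\lambda:=d/(vk)\ge1$. By (3), the squared bias is at most
$$\sum_{j\ge d}\binom kjv^j\le\lambda^{-d}(1+\lambda v)^k\le(evk/d)^d.$$
So bias $\gamma$ forces $v\ge\frac d{ek}\gamma^{2/d}$, and (2) gives part (b).

**OR.** We read $+1$ as true; AND is symmetric. Let $\mu$ put half its mass on the all-false string and spread the rest evenly over strings with exactly one true entry.

Write $K_+-K_-=\ell K_-+\nu$, where $\ell:=\frac{2q}{1-q}$ on $\{q\le\frac12\}$ and $\ell:=0$ elsewhere. Then $\nu=2q\mathbf 1[q>\frac12]\bar K$ is a nonnegative measure of mass $|\nu|\le4v$. Also $\mathbb E_{K_-}[\ell]=-|\nu|$ and $\mathbb E_{K_-}[\ell^2]\le8v$. The bias is at most half the $L_1$ distance between the output laws for the two values of OR, which is at most
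$$\frac12\Big(|\nu|+\mathop{\mathbb E}_{K_-^k}\Big|\frac1k\sum_j\ell(o_j)\Big|\Big)\le4v+\sqrt{2v/k}.$$
So bias $\gamma$ forces $v\ge\min\{\gamma,k\gamma^2\}/8$. With (2), this gives the lower bound in part (c).

### 9.2 Cheap Schemes

**Any gadget.** Let the channel output a sign with mean $\rho z_j$, where $\rho=\gamma^{1/k}$. Its cost is $R_\oplus$. Use the rule
$$A(\pi,o):=\sum_{z'\in\{\pm1\}^k}g(z'_\pi)\prod_{j=1}^k\frac{\rho+z'_jo_j}2.$$
Since $\frac{|\rho+1|}2+\frac{|\rho-1|}2=1$, we have $|A|\le1$. The $j$-th factor has mean $\rho\cdot\mathbf 1[z'_j=z_j]$, so the bias is $\rho^k=\gamma$ on every input. This completes part (a).

**OR, with cost $O(\gamma)$.** Let the channel raise an alarm with probability $2\gamma$ on a true bit, and never on a false bit. The rule outputs $1$ if some coordinate in the image of $\pi$ raises an alarm, and $-\gamma$ otherwise. The bias is at least $\gamma$ on every input, and the cost is $\frac12\ln\frac1{1-2\gamma}=O(\gamma)$.

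**OR, with cost $O(k\gamma^2)$.** Put $\sigma:=16\gamma\sqrt k$. If $\sigma>\frac12$, then $k\gamma^2=\Omega(1)$ and the previous scheme suffices. Otherwise, let the channel output a sign with mean $\sigma z_j$, which costs $O(k\gamma^2)$.

Let the image of $\pi$ have size $i$, and let $Y$ count the outputs $+1$ among those coordinates. Let $a$ be a mode of $\mathrm{Bin}(i-1,\frac{1-\sigma}2)$. By Chebyshev's inequality, the mode has probability at least $1/(4\sqrt k)$. Let $p_0$ be the value of $\Pr[Y>a]$ when all $i$ bits are false. If some bit is true, then
$$\Pr[Y>a]\ge p_0+\sigma/(4\sqrt k)=p_0+4\gamma.$$
So the rule $(\mathbf 1[Y>a]-p_0-2\gamma)/2$ has bias at least $\gamma$ on every input. This completes part (c) and the proof of Lemma 8. ∎

**Remark (explicit boosters and monotone gadgets).** Each distribution in Section 9.1 is $R$-hard for $R$ equal to half the bound it proves, so it can be used directly in Lemma 6. The distribution for threshold degree solves a linear program of size $2^{O(k)}$, which is $\mathrm{poly}(1/\gamma)$ when $k=O(\log\frac1\gamma)$. The others are explicit.

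For the monotone example of Section 1.1, take the DNF for parity on $d=\lceil\log_2\frac1\gamma\rceil$ bits, and replace each negated variable $\bar z_i$ by a new variable $z'_i$. The result $g(z,z')$ is a monotone DNF on $2d$ bits with $2^{d-1}$ terms. Since $g(z,-z)$ is parity, which has threshold degree $d$ [MP69], the threshold degree of $g$ is at least $d$. By Lemma 8(b), classes closed under $g$ can be boosted efficiently with $O(\log\frac1\varepsilon)$ calls.

## References

* [AGHM21] N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. STOC 2021.
* [BB20] S. Ben-David, E. Blais. A tight composition theorem for the randomized query complexity of partial functions. FOCS 2020.
* [BHK09] B. Barak, M. Hardt, S. Kale. The uniform hardcore lemma via approximate Bregman projections. SODA 2009.
* [BL93] D. Boneh, R. Lipton. Amplification of weak learning under the uniform distribution. COLT 1993.
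* [BS07] J. Bradley, R. Schapire. FilterBoost: regression and classification on large datasets. NIPS 2007.
* [dCLZ26] A. da Cunha, K. G. Larsen, L.-Y. Zou. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383.
* [DT25] C. Dwork, P. Tankala. Supersimulators. arXiv:2509.17994.
* [Fre95] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.
* [FS97] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
* [GNW11] O. Goldreich, N. Nisan, A. Wigderson. On Yao's XOR-lemma. In *Studies in Complexity and Cryptography*, 2011.
* [HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.
* [HS11] T. Holenstein, G. Schoenebeck. General hardness amplification of predicates and puzzles. TCC 2011.
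* [IJKW10] R. Impagliazzo, R. Jaiswal, V. Kabanets, A. Wigderson. Uniform direct product theorems: simplified, optimized, and derandomized. *SIAM J. Computing*, 2010.
* [Lev87] L. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 1987.
* [LR22] K. G. Larsen, M. Ritzert. Optimal weak to strong learning. NeurIPS 2022.
* [MP69] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
* [MPV25] C. Marcussen, A. Putterman, S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. CCC 2025.
* [O'D04] R. O'Donnell. Hardness amplification within NP. *JCSS*, 2004.
* [PT26] A. Prairie, L.-Y. Tan. Boosting with list-decodable codes. arXiv:2607.05791.
* [Sch90] R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.
* [SS99] R. Schapire, Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 1999.
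* [WGR07] M. Warmuth, K. Glocer, G. Rätsch. Boosting algorithms for maximizing the soft margin. NIPS 2007.
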